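\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amsfonts}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SL}{\texttt{SL}}
\newcommand{\one}{\mathbf{1}}

\title{\Large Competition Reverses the Value of Representations\\ When the Loss Exponent Exceeds the Output Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When model-providers compete for users, improving the data representation that they share can reduce social welfare. Known examples show that some improvements hurt while others help. In this work, we identify markets in which \emph{every} improvement hurts, and markets in which every improvement helps. We study regression with outputs in a convex body in $\R^d$, loss $\|\hat y-y\|^r$, and representations that rule out no output. At the symmetric equilibria of a large market, a more informative representation always lowers the social loss if $r<d$, has no leading-order effect if $r=d$, and always raises the social loss if $r>d$. The last case includes scalar least squares. The same threshold governs arbitrary Nash equilibria: with $m$ model-providers and uniformly distributed outputs, the largest factor by which a representation can be worse than no information is $\Theta(m^{\max(r/d-1,\,0)})$. We also prove a non-asymptotic reversal for classification, which holds with as few as three model-providers.
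\end{abstract}

\section{Introduction}

A more informative data representation never harms a model-provider who acts alone. This is the easy half of Blackwell's theorem \cite{Bl}, and it holds for every loss function and every output space. It is one reason to expect that a better pretrained model will benefit the tasks built on top of it.

However, Jagadeesan, Jordan, Steinhardt, and Haghtalab \cite{JJSH} showed that the guarantee fails when several model-providers share a representation and compete for market share. In their classification model, a better representation can push every model-provider to the same prediction, and users lose the benefit of choice. The resulting curves are non-monotonic: the social loss rises along some improvements and falls along others. This leaves open whether competition merely perturbs the usual ordering of representations or can replace it with a different one. We ask: \textit{are there markets in which every improvement to the representation hurts users, and what separates them from markets in which every improvement helps?}

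We show that both kinds of market exist, and that two numbers separate them. Consider the game of \cite{JJSH} with $d$-dimensional continuous outputs and loss $\|\hat y-y\|^r$. Fix a representation and a strictly more informative one, neither of which rules out any output. At the symmetric equilibria of all sufficiently large markets, the improvement helps users if $r<d$ and hurts them if $r>d$ (Section \ref{subsec:characterization}). For scalar outputs and squared loss, competition therefore turns Blackwell's ordering upside down.

The intuition is that model-providers divide themselves in proportion to demand. Where the conditional density of the output is $p$, a user's nearest prediction is at distance about $(mp)^{-1/d}$, so these users contribute about $m^{-r/d}p^{1-r/d}$ to the social loss. Information spreads out the values of $p$. This helps when $p^{1-r/d}$ is concave and hurts when it is convex. No monoculture is involved, since predictions continue to fill the whole output space.

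Going beyond symmetric equilibria, we determine the social loss of every Nash equilibrium of a large market up to constant factors (Section \ref{subsec:all}). When $r\le d$, an improvement can cost users at most a factor of $4$ asymptotically, however equilibria are selected. When $r>d$, a representation with Bayes risk $O(1/m)$ can be worse than no information by a factor of order $m^{r/d-1}$ at every equilibrium, and this order is tight.

Finally, we return to the classification model of \cite{JJSH}, which plays the role of dimension zero (Section \ref{subsec:classification}). For binary labels and any $m\ge3$, every strict improvement raises the social loss of the symmetric equilibrium, as long as the per-representation Bayes risks stay at or above the monoculture threshold $1/m$. A similar statement holds for any number of classes.

\subsection{Related work}

Our results draw on three threads: \textit{competing predictors}, \textit{location games}, and \textit{random quantization}.

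\paragraph{Competing predictors and the value of information.} The closest work is \cite{JJSH}, whose model we adopt and which lists regression as a direction for future work. It builds on Ben-Porat and Tennenholtz \cite{BT17,BT19}, who study regression with users who accept any prediction within a tolerance. Later papers study learning under competition \cite{ER}, the diversity of competing generative models \cite{Ra}, and markets in which enlarging the pool of models lowers welfare \cite{WSZ}. The welfare paradoxes of \cite{JJSH,WSZ} concern particular improvements, whereas we determine the sign of all of them. The social value of information has been classified in quadratic Gaussian games \cite{MS,UY}, and its link with convexity in the posterior is standard \cite{Bl,KG}.

\paragraph{Location games.} Conditional on the representation, our regression game is a Hotelling game without prices. Pure equilibria often fail to exist in such games \cite{EL,Fo}. Osborne and Pitchik \cite{OP} showed on an interval, under regularity assumptions, that the symmetric mixed equilibria of large games approach the distribution of consumers. Related results hold in forecasting contests \cite{OS} and, with convergence rates, when there are finitely many targets \cite{FHMT}. Convergence in distribution does not determine our social loss, which depends on gaps of size $m^{-1/d}$ and on regions with little demand. Fournier and Scarsini \cite{FS} bound consumer costs at pure equilibria with uniform consumers on a network. We borrow two ideas from this literature. The first is that equilibrium market shares differ by at most a factor of two \cite{EL}. The second is the convexity of the probability that a ball is empty, which Anantharam and Baccelli \cite{AB} exploit in games between Poisson processes.

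\paragraph{Random quantization.} If predictions were independent samples from the density $p$, the social loss would be a random quantization error. Under integrability conditions, its limit is known to be proportional to $\int p^{1-r/d}$ \cite{Za,GL,PY}. This functional and its constant are thus not new. We prove that they describe equilibrium play, with no smoothness assumption or uniform lower bound on $p$, and we derive the consequences for representation quality.

\section{Model}\label{sec:model}

The output space $Y\subset\R^d$ is compact and convex with nonempty interior. We write $|Y|$ for its volume, $\Delta$ for its diameter, and $\omega$ for the volume of the Euclidean unit ball. A user is a random pair $(x,y)$, where the representation $x$ lies in a finite set $X$ and each value of $x$ has positive probability. We assume that, given $x$, the output $y$ has a density $p_x$ that is \emph{positive almost everywhere} on $Y$. The loss of the prediction $\hat y$ is $\|\hat y-y\|^r$ for a fixed $r>0$, and we set
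\[a:=r/d.\]
As in the stylized setup of \cite{JJSH}, each of $m\ge2$ model-providers may choose any predictor $f_j:X\to Y$.

\paragraph{User decisions.} A user selects a model-provider whose prediction has the least loss, breaking ties uniformly at random.

\paragraph{Model-provider incentives.} The utility of a model-provider is the probability of being selected. Model-providers may randomize independently over predictors. An \emph{equilibrium} is a Nash equilibrium, pure or mixed. It is \emph{symmetric} if all model-providers use the same mixed strategy. The equilibria do not depend on $r$.

\paragraph{Quality of market outcome for users.} The \emph{social loss} of an equilibrium is
\[\SL:=\E\Big[\min_{1\le j\le m}\|f_j(x)-y\|^r\Big],\]
where the expectation is over the user and the predictors. The \emph{Bayes risk} is $\min_f\E\|f(x)-y\|^r$.

\paragraph{Quality of representations.} A representation $X'$ \emph{improves} $X$ if $(x',x,y)$ can be coupled so that $x$ is independent of $y$ given $x'$. This is Blackwell's order, and it covers both adding features and removing noise. It implies that
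\begin{equation}\label{eq:martingale}
p_x=\E[p_{x'}\mid x].
\end{equation}
The improvement is \emph{strict} if, with positive probability, $p_{x'}$ and $p_x$ define different distributions. An improvement never raises the Bayes risk, and any improvement that lowers the Bayes risk is strict.

\section{Reversal of the Value of Representations}\label{sec:results}

We begin with an example (Section \ref{subsec:example}). We then characterize the social loss at symmetric equilibria (Section \ref{subsec:characterization}) and apply the result along familiar axes of scale (Section \ref{subsec:axes}). Finally, we treat arbitrary equilibria (Section \ref{subsec:all}) and classification (Section \ref{subsec:classification}).

Existence results of the following kind are classical \cite{DM,Si}. For completeness, we give a short proof in Appendix \ref{app:existence}.

\begin{proposition}\label{prop:existence}
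For every $m\ge2$, a symmetric equilibrium exists.
\end{proposition}

\subsection{Simple mathematical example of reversal}\label{subsec:example}

Let $y$ be uniform on $[0,1]$ and let $r=2$. The representation is one bit that reports which half of the interval contains $y$, and it is wrong with probability $\varepsilon\in(0,1/2]$. The Bayes risk is $1/12-(1-2\varepsilon)^2/16$.

In a large market, about $(1-\varepsilon)m$ model-providers serve the reported half and about $\varepsilon m$ serve the other half. Only an $\varepsilon$ fraction of users lie in the other half, but each of them incurs a loss of order $(\varepsilon m)^{-2}$. Their total loss therefore \emph{grows} as they become rarer. Proposition \ref{prop:law} below makes this precise:
\[m^2\cdot\SL\longrightarrow\frac{1}{8\varepsilon(1-\varepsilon)}.\]
Moving from a useless bit ($\varepsilon=1/2$) to a bit that is $90\%$ accurate almost halves the Bayes risk, and it multiplies the social loss by $25/9$ in the limit.

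\subsection{Characterization of the equilibrium social loss}\label{subsec:characterization}

In a large market, the representation affects the social loss only through the quantity
\[J(X):=\E_x\left[\int_Yp_x(y)^{1-a}\,dy\right]\in(0,\infty],\]
which is always finite when $r\le d$.

\begin{proposition}\label{prop:law}
For each $m$, let $\SL_m$ be the social loss of any symmetric equilibrium with $m$ model-providers. Then, whether or not $J(X)$ is finite,
\[\lim_{m\to\infty}(\omega m)^a\cdot\SL_m=\Gamma(1+a)\cdot J(X).\]
\end{proposition}

The proof has two parts. First, a model-provider could deviate by sampling its prediction from $p_x$. We show that this is profitable unless the equilibrium matches $p_x$ on most balls of mass about $1/m$. Second, we show that every equilibrium serves every user at least as well as about $m/2$ samples from $p_x$ would, up to constant factors. This controls the users in regions of low density, who matter most when $r>d$. We defer the proof to Appendix \ref{app:law}.

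Our main result follows.

\begin{proposition}\label{prop:main}
Let $X'$ strictly improve $X$, and suppose that $J(X)<\infty$. For each $m$, let $\SL_m$ and $\SL'_m$ be the social losses of any symmetric equilibria for $X$ and $X'$. Then
\[\lim_{m\to\infty}\frac{\SL'_m}{\SL_m}=\frac{J(X')}{J(X)}\quad\text{is}\quad
\begin{cases}
\text{less than }1&\text{if }r<d,\\
\text{equal to }1&\text{if }r=d,\\
\text{greater than }1&\text{if }r>d.
\end{cases}\]
\end{proposition}

The reversal is caused by incentives, and not by randomization. Suppose that a planner chose the common mixed strategy. Its optimal loss would be an infimum of linear functions of $p_x$, hence concave, and by \eqref{eq:martingale} no improvement could hurt.

\subsection{Reversal along several axes of varying representations}\label{subsec:axes}

Section \ref{subsec:example} varied the noise level. We now consider two more axes, again for scalar least squares.

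\paragraph{Setting 1: Varying the representation dimension.} Let $x$ consist of the first $k$ coordinates of a feature vector with finitely many values, and suppose that $J$ is finite. By Proposition \ref{prop:main}, each added coordinate that carries new information about $y$ raises the social loss in all sufficiently large markets.

\paragraph{Setting 2: Varying the amount of data.} Let $y$ be uniform on $[1/4,3/4]$, and let $X_k$ record $k$ flips of a coin with bias $y$. The Bayes risk is at most $1/(4k)$. By Bayes' rule, $J(X_k)=|Y|^2\,\E_y\sum_x\Prob[x]^2/\Prob[x\mid y]$. Writing $\Prob[x]^2$ as an average over independent copies $y_1,y_2$ of $y$, the sum factors over the flips:
\[J(X_k)=\frac14\,\E\left[\left(1+\frac{(y_1-y)(y_2-y)}{y(1-y)}\right)^k\right]=(7/3)^{k+o(k)}.\]
The last step holds because the base is positive and continuous, with maximum $7/3$. Thus the Bayes risk tends to zero, while $\lim_m m^2\,\SL_m$ grows exponentially in the amount of data.

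\subsection{Generalization to arbitrary equilibria}\label{subsec:all}

Model-providers might settle on an asymmetric equilibrium in which each has its own niche. This can change the social loss by only a constant factor. Let $S:=1+2\xi$, where $\xi$ is exponential with mean one.

\begin{proposition}\label{prop:all}
For each $m$, let $\SL_m$ be the social loss of any equilibrium with $m$ model-providers. Then
\[\frac{J(X)}{2^a(1+a)}\le\liminf_{m\to\infty}\,(\omega m)^a\,\SL_m\le\limsup_{m\to\infty}\,(\omega m)^a\,\SL_m\le C_{r,d}\,J(X),\]
where $C_{r,d}=1$ if $r\le d$ and $C_{r,d}=4^r\,\E[S^a]$ if $r>d$.
\end{proposition}

When $r\le d$, an improvement does not increase $J$. It can therefore raise the social loss by an asymptotic factor of at most $2^a(1+a)\le4$, even if the market moves from its best equilibrium to its worst. This factor tends to $1$ as $d/r\to\infty$. When $r>d$, any improvement that multiplies $J$ by more than $2^a(1+a)C_{r,d}$ hurts in large markets however equilibria are selected. In Setting 2, this applies to $X_k$ versus $X_0$ for all large $k$.

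We next fix the market size and ask how much harm a representation can do.

\begin{proposition}\label{prop:finite}
Let $y$ be uniform on $Y$. There are constants $c,C>0$, depending only on $Y$ and $r$, such that the following hold for all $m\ge10$.
\begin{enumerate}
\item With the trivial representation, every equilibrium has $c\,m^{-a}\le\SL\le C\,m^{-a}$.
\item With any representation, every equilibrium has $\SL\le\Delta^r\,m^{-\min(a,1)}$.
\item There is a representation with Bayes risk at most $2\Delta^r/m$ for which every equilibrium has $\SL\ge c/m$.
\end{enumerate}
Hence the largest factor by which a representation can be worse than no information is $\Theta(m^{\max(a-1,0)})$.
\end{proposition}

For scalar least squares, users incur loss $\Theta(1/m^2)$ when the model-providers know nothing about them, and they can incur loss $\Theta(1/m)$ when the model-providers know almost everything. We defer both proofs to Appendix \ref{app:all}.

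\subsection{Generalization to classification}\label{subsec:classification}

A finite label set is zero-dimensional, which suggests that classification lies on the harmful side of the threshold. We confirm this without taking any limit. In this subsection only, $Y$ consists of $K$ labels and the loss is $\one[\hat y\ne y]$, so the game is exactly the stylized setup of \cite{JJSH}.

\begin{proposition}\label{prop:class}
Let $m\ge3$. For a given representation, all symmetric equilibria have the same social loss. Let $X'$ strictly improve $X$, and suppose that one of the following holds:
\begin{enumerate}
\item $K=2$, and $\Prob[y=i\mid x']\ge1/m$ for all $i$ and $x'$;
\item $K\ge2$, and $\Prob[y=i\mid x']\ge4/(m-1)$ for all $i$ and $x'$.
\end{enumerate}
Then this social loss is strictly larger for $X'$ than for $X$. In the first case, $1/m$ cannot be replaced by any smaller number.
\end{proposition}

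The value $1/m$ is the threshold below which \cite{JJSH} find monoculture. Above it, their pure equilibria have zero social loss, because the model-providers coordinate on who offers which label. Without that coordination, the harm from information begins immediately and continues up to the threshold. For example, when $m=3$, the social loss rises from $1/8$ to $1/3$ as the per-representation Bayes risk falls from $1/2$ to $1/3$. We defer the proof to Appendix \ref{app:class}.

\section{Discussion of Model Assumptions}

\subsection{Assumptions on representations}

The reversal requires that the representation make outputs unlikely without making them impossible. Suppose that $y$ is uniform on $[0,1]$ and that $x$ reveals, without error, which of $k$ equal subintervals contains $y$. A rescaled copy of the uninformed equilibrium is then an equilibrium, and the social loss falls by a factor of $k^r$. Boundedness of $Y$ and finiteness of $X$ are also part of our setup; in particular, our results do not cover Gaussian outputs.

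\subsection{Assumption of a large market}

In Proposition \ref{prop:main}, the required number of model-providers depends on the two representations, and we do not give a rate. For fixed $m$, part 2 of Proposition \ref{prop:finite} caps the growth seen in Sections \ref{subsec:example} and \ref{subsec:axes}. When $r=d$, we do not determine the sign of the lower-order effect.

\subsection{Assumptions on user decisions and predictors}

We assume noiseless users, equal market reputations, and unrestricted predictors. With a fixed amount of noise in their decisions, users would not respond to differences of order $m^{-1/d}$, and a separate analysis would be needed.

\section{Discussion}

We showed that large competitive markets order representations consistently, but that the direction of the order depends on the task. They agree with Blackwell's order when the output dimension exceeds the loss exponent, and they reverse it when the loss exponent is larger. The same improvement to a shared model can thus benefit a market for high-dimensional predictions and harm a market for scalar ones.

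An open question is whether the constants in Proposition \ref{prop:all} can be made sharp. Another is how the threshold moves when model-providers also set prices, since poorly served users would then be more valuable to win.

\appendix

\section{Additional Results and Proofs for Section \ref{sec:results}}

Appendices \ref{app:existence}--\ref{app:truncation} establish existence and collect lemmas that hold at every equilibrium. Appendices \ref{app:law}--\ref{app:class} prove the remaining propositions in order.

\subsection{Decomposition and existence of equilibrium}\label{app:existence}

As in \cite{JJSH}, the game decomposes across representations. Utilities are averages over $x$ of terms that depend only on the distributions of $f_1(x),\dots,f_m(x)$, and a model-provider can change its prediction at one $x$ alone. A profile is therefore an equilibrium if and only if it induces an equilibrium at every $x$. Since $\SL$ and $J$ are also finite averages over $x$, we may work with one value of $x$ at a time.

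We write $p$ for its conditional density, $P$ for the corresponding measure, and $Q(dy):=p(y)^{1-a}dy$, so that $J=Q(Y)$. Model-provider $j$ predicts $Z_j\sim\sigma_j$. The user $y\sim P$ selects the prediction $Z^*$. We set
\[D(y):=\min_j\|y-Z_j\|,\qquad N:=\sigma_1+\dots+\sigma_m.\]
Balls $B(y,R)$ are closed. Shrinking $Y$ toward $y$ shows that
\begin{equation}\label{eq:cone}
|B(y,R)\cap Y|\ge(R/\Delta)^d\,|Y|\qquad\text{for }y\in Y,\ 0\le R\le\Delta.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:existence}]
Restrict predictions to a finite $1/k$-net of $Y$. Every finite symmetric game has a symmetric equilibrium \cite{Na}; call this one $\sigma^k$. Its utility is $1/m$. Along a subsequence, $\sigma^k$ converges weakly to some $\sigma$.

Let $V^\circ(z)$ be the probability that $z$ is strictly closer to the user than $m-1$ independent draws from $\sigma$. This event is open in all of the variables. Approximating $z\in Y$ by net points and applying the portmanteau theorem gives $V^\circ(z)\le1/m$. The bound extends to all $z\in\R^d$, because projecting onto $Y$ does not increase the distance to any user.

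Fix $z\in Y$ and a unit vector $e$, and let $\tau$ be the probability that $z$ ties for closest. Almost surely $\langle y-z,e\rangle\ne0$, in which case one of $z\pm\eta e$ is strictly closer to $y$ than $z$ is, for all small $\eta>0$. If $z$ wins strictly, then so do both of these points for small $\eta$. By Fatou's lemma,
\[2V^\circ(z)+\tau\le\liminf_{\eta\to0}\big(V^\circ(z+\eta e)+V^\circ(z-\eta e)\big)\le2/m.\]
The utility of $z$ is at most $V^\circ(z)+\tau/2\le1/m$, so $\sigma$ is a symmetric equilibrium.
\end{proof}

\subsection{Inequalities that hold at every equilibrium}

For $y\in Y$, the function $R\mapsto P(B(y,R))$ is continuous, and it is strictly increasing until it reaches $1$. Let $\rho_v(y)$, for $v\in[0,1]$, be the least radius at which it equals $v$. Set $\rho_v:=\rho_1$ for $v>1$. Each $\rho_v$ is $1$-Lipschitz, and $D(y)\le\rho_1(y)\le\Delta$. Recall that $\Prob[S>t]=\min(1,e^{(1-t)/2})$.

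\begin{lemma}\label{lem:basic}
Every equilibrium satisfies the following.
\begin{enumerate}
\item[(i)] For every $z\in Y$, $\Prob[\|y-z\|<D(y)]\le1/m$.
\item[(ii)] $\E[D(y)^d]\le\Delta^d/m$.
\item[(iii)] For every Borel set $A$, $N(A)/(2m)\le\Prob[Z^*\in A]\le2N(A)/m$.
\item[(iv)] For every fixed $y_0\in Y$, $D(y_0)$ is stochastically dominated by $4\rho_{S/m}(y_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Some model-provider has utility at most $1/m$. By deviating to $z$, it would win whenever $\|y-z\|<D(y)$.

(ii) Integrate (i) over $z\in Y$ and apply \eqref{eq:cone}.

(iii) Let $u_1,\dots,u_m$ be the equilibrium utilities, and suppose that $j$ switches to an independent copy of $i$'s strategy. Then $i$ and $j$ have equal utilities. Their combined share is at least the share that $i$ would have if $j$ were absent, which is at least $u_i$. Hence $u_j\ge u_i/2$. Since utilities sum to one, they all lie in $[1/(2m),2/m]$. Moreover, $\sigma_j$-almost every prediction earns exactly $u_j$, so $\Prob[Z^*\in A]=\sum_ju_j\sigma_j(A)$.

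(iv) Fix $R>0$ and let $v=P(B(y_0,R))$. If $D(y_0)>2R$, then every $y\in B(y_0,R)$ satisfies $\|y-y_0\|<D(y)$. By (i), $v\cdot\Prob[D(y_0)>2R]\le1/m$. If instead $D(y_0)\le2R$, then every $y\in B(y_0,R)$ has $D(y)\le3R$ and selects a prediction in $B(y_0,4R)$. By (iii),
\[\frac2m\,N(B(y_0,4R))\ge v\cdot\Prob[D(y_0)\le2R]\ge v-\frac1m.\]
Since the predictions are independent,
\begin{equation}\label{eq:tail}
\Prob[D(y_0)>4R]\le e^{-N(B(y_0,4R))}\le e^{(1-mv)/2}.
\end{equation}
For $R<\rho_1(y_0)$, this gives $\Prob[D(y_0)>4R]\le\Prob[S>mv]=\Prob[\rho_{S/m}(y_0)>R]$. For larger $R$, the left side is zero.
\end{proof}

The next lemma shows that a small set of users contributes little to the social loss.

\begin{lemma}\label{lem:small}
Suppose that $J<\infty$. There is a constant $C$, depending only on $Y$ and $r$, such that for every Borel set $A\subseteq Y$ and every sequence of equilibria,
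\[\limsup_{m\to\infty}m^a\,\E\big[D(y)^r\,\one[y\in A]\big]\le
\begin{cases}C\,P(A)^{1-a}&\text{if }a<1,\\ C\,Q(A)&\text{if }a\ge1.\end{cases}\]
\end{lemma}

\begin{proof}
For $a<1$, combine H\"older's inequality with Lemma \ref{lem:basic}(ii).

Let $a\ge1$ and $v\in(0,1]$, and put $B_y=B(y,\rho_v(y)/2)\cap Y$. H\"older's inequality gives $|B_y|^a\le P(B_y)^{a-1}Q(B_y)\le v^{a-1}Q(B_y)$. By \eqref{eq:cone},
\[\rho_v(y)^r\le C_0\,v^{a-1}Q(B_y),\qquad C_0:=(2\Delta)^r|Y|^{-a}.\]
If $z\in B_y$, then $\rho_v(z)\ge\rho_v(y)-\|y-z\|\ge\|y-z\|$. Exchanging the order of integration, we obtain
\[H(v):=v^{-a}\int_A\rho_v^r\,dP\le C_0\int_Y\frac{P(A\cap B(z,\rho_v(z)))}{P(B(z,\rho_v(z)))}\,Q(dz).\]
The integrand is at most $1$. By the Lebesgue differentiation theorem, it tends to $\one[z\in A]$ almost everywhere as $v\to0$. Hence $H\le C_0J$ and $\limsup_{v\to0}H(v)\le C_0Q(A)$. For $v>1$ we have $H(v)\le H(1)$.

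By Lemma \ref{lem:basic}(iv), $m^a\,\E[D(y)^r\one[y\in A]]\le4^r\,\E[S^aH(S/m)]$. The reverse Fatou lemma completes the proof.
\end{proof}

\subsection{Truncation lemma}\label{app:truncation}

Call a compact set $G$ of positive volume in the interior of $Y$ \emph{regular} if the restriction of $p$ to $G$ is continuous and positive, and $P(B(y,R))/(\omega R^d)\to p(y)$ uniformly on $G$ as $R\to0$. By the theorems of Lebesgue, Egorov, and Lusin, there are regular sets with $|Y\setminus G|\to0$. Along such sets, $P(G)\to1$ and $Q(G)\to J$.

Fix a regular $G$. There is $b>0$ with $P(B(y,R))\ge bR^d$ for all $y\in G$ and $R\le\Delta$. Thus, uniformly for $y\in G$,
\begin{equation}\label{eq:radius}
\rho_v(y)^d\le v/b\ \text{ for all }v>0,\qquad\omega\,p(y)\,\rho_v(y)^d=(1+o(1))\,v\ \text{ as }v\to0.
\end{equation}
We also have
\begin{equation}\label{eq:kernel}
\sup_{z\in Y}P\big(\{y\in G:\|y-z\|\le\rho_v(y)\}\big)\le(1+o(1))\,v\qquad\text{as }v\to0.
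\end{equation}
Indeed, this set has diameter $O(v^{1/d})$, so $p$ varies on it by a factor of $1+o(1)$, uniformly in $z$. If it contains a point $y_0$, then by \eqref{eq:radius} it lies in a ball around $z$ of volume $(1+o(1))v/p(y_0)$.

We measure a user's distance to the nearest prediction in units of demand. Let $T(y):=m\,P(B(y,D(y)))$, so that $D(y)=\rho_{T(y)/m}(y)$. For $M>0$, define
\[I_m(G,M):=\int_G\E\big[\min(T(y),M)^a\big]\,Q(dy)=\int_G\int_0^Mat^{a-1}\,\Prob[T(y)>t]\,dt\,Q(dy).\]

\begin{lemma}\label{lem:trunc}
For every sequence of equilibria,
\[\liminf_m\,(\omega m)^a\,\SL_m\ge\sup_{G,M}\liminf_mI_m(G,M),\]
where $G$ ranges over regular sets. If $J<\infty$, then also
\[\limsup_m\,(\omega m)^a\,\SL_m\le\sup_{G,M}\limsup_mI_m(G,M).\]
\end{lemma}

\begin{proof}
For fixed $G$ and $M$, \eqref{eq:radius} gives
\[(\omega m)^a\int_G\E\big[\min(D(y),\rho_{M/m}(y))^r\big]\,P(dy)=(1+o(1))\,I_m(G,M).\]
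This proves the lower bound. For the upper bound, two terms remain. The contribution of users outside $G$ can be made arbitrarily small by the choice of $G$, by Lemma \ref{lem:small}. For $y\in G$ and large $m$, Lemma \ref{lem:basic}(iv) and \eqref{eq:radius} give
\[m^a\,\E\big[(D(y)^r-\rho_{M/m}(y)^r)_+\big]\le\E\left[\left(\Big(\frac{4^dS}{b}\Big)^a-\Big(\frac{M}{2\omega\max_Gp}\Big)^a\right)_+\right].\]
With $G$ fixed, the right side tends to zero as $M\to\infty$.
\end{proof}

\subsection{Proofs for Section \ref{subsec:characterization}}\label{app:law}

\begin{proof}[Proof of Proposition \ref{prop:law}]
Let $\sigma$ be the common strategy in the market of size $m$, and let
\[\Lambda_m(y,t):=m\,\sigma\big(B(y,\rho_{t/m}(y))\big),\qquad 0<t<m.\]

\paragraph{Equilibrium structure.} We show that $\Lambda_m(y,t)\to t$ in $P\otimes dt$-measure on $Y\times(0,M]$, for every $M$.

Suppose that one model-provider deviates to $z\sim P$. Given $y$, the distance $\|y-z\|$ is distributed as $\rho_U(y)$ with $U$ uniform on $[0,1]$. The deviator wins if no other prediction lies within this distance of $y$. Its utility is at most $1/m$, so
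\begin{equation}\label{eq:deviation}
\int_0^m\int_Y\Big(1-\frac{\Lambda_m(y,t)}m\Big)^{m-1}P(dy)\,dt\le1.
\end{equation}
Fix a regular set $G'$ and $M'\ge M$. Integrating \eqref{eq:kernel} against $\sigma$ gives, uniformly for $t\le M'$,
\begin{equation}\label{eq:mean}
\int_{G'}\Lambda_m(y,t)\,P(dy)\le(1+o(1))\,t.
\end{equation}
Let $\Psi(\lambda,t):=e^{-\lambda}-e^{-t}(1+t-\lambda)$, which is nonnegative by convexity. Both $(1-\lambda/m)^{m-1}$ and $(1-\lambda/m)^m$ equal $e^{-\lambda}+o(1)$, uniformly for $\lambda\in[0,m]$. Therefore \eqref{eq:deviation} and \eqref{eq:mean} yield
\begin{align*}
\limsup_m\int_0^{M'}\!\!\int_{G'}\Psi(\Lambda_m,t)\,dP\,dt
&\le1-P(G')\int_0^{M'}(1+t)e^{-t}dt+\int_0^{M'}te^{-t}dt\\
&\le e^{-M'}+2P(Y\setminus G').
\end{align*}
If $t\le M$ and $|\lambda-t|>\delta>0$, then $\Psi(\lambda,t)\ge c_0:=e^{-M}(e^{-\delta}-1+\delta)>0$. The measure of the set $\{(y,t):t\le M,\ |\Lambda_m-t|>\delta\}$ thus has limit superior at most
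\[M\,P(Y\setminus G')+\big(e^{-M'}+2P(Y\setminus G')\big)/c_0.\]
Letting $M'\to\infty$ and $P(G')\to1$ proves the claim.

\paragraph{Characterization of equilibrium social loss.} It follows that $\Prob[T(y)>t]=(1-\Lambda_m(y,t)/m)^m$ converges to $e^{-t}$ in measure. On $G\times(0,M]$, the measure $Q\otimes at^{a-1}dt$ is finite and absolutely continuous with respect to $P\otimes dt$. By bounded convergence,
\[I_m(G,M)\longrightarrow Q(G)\int_0^Mat^{a-1}e^{-t}\,dt.\]
The supremum over $G$ and $M$ is $\Gamma(1+a)J$, so Lemma \ref{lem:trunc} gives the result. When $J=\infty$, only its lower bound is needed.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:main}]
Proposition \ref{prop:law} gives the limit. On $(0,\infty)$, the function $u\mapsto u^{1-a}$ is strictly concave if $a<1$, constant if $a=1$, and strictly convex if $a>1$. Apply Jensen's inequality to \eqref{eq:martingale} at each $y$ and integrate. Since the improvement is strict, for some $x$ the variable $p_{x'}(y)$ is nonconstant given $x$ for a set of $y$ of positive volume. As $J(X)<\infty$, the inequality is strict when $a\ne1$.
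\end{proof}

\subsection{Proofs for Section \ref{subsec:all}}\label{app:all}

\begin{proof}[Proof of Proposition \ref{prop:all}]
By Lemma \ref{lem:trunc}, it suffices to bound $I_m(G,M)$ for a fixed regular $G$. The functions $\one_Gp^{-a}$ and $\one_Gp^{1-a}$ are bounded and upper semicontinuous, so each is a decreasing limit of continuous functions on $Y$.

\paragraph{Proof of lower bound.} Let $\varphi\ge\one_Gp^{-a}$ be continuous, and fix $t>0$. By a union bound, then \eqref{eq:kernel} and the uniform continuity of $\varphi$, and then Lemma \ref{lem:basic}(iii),
\begin{align*}
\int_G\Prob[T(y)\le t]\,Q(dy)&\le\int_GN\big(B(y,\rho_{t/m}(y))\big)\,\varphi(y)\,P(dy)\\
&\le\frac tm\int\varphi\,dN+o(1)\le2t\,\E[\varphi(Z^*)]+o(1).
\end{align*}
By Lemma \ref{lem:basic}(ii), $\E[\varphi(Z^*)]\to\int\varphi\,dP$. Letting $\varphi$ decrease to $\one_Gp^{-a}$ shows that the left side has limit superior at most $2t\,Q(G)$. By Fatou's lemma,
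\[\liminf_mI_m(G,1/2)\ge Q(G)\int_0^{1/2}at^{a-1}(1-2t)\,dt=\frac{Q(G)}{2^a(1+a)}.\]

\paragraph{Proof of upper bound for $a\le1$.} Let $\varphi\ge\one_Gp^{1-a}$ be continuous. Integrating Lemma \ref{lem:basic}(i) against $\varphi(z)\,dz$ gives
\[m\int_G\E\left[\int_{B(y,D(y))\cap Y}\varphi(z)\,dz\right]P(dy)\le\int_Y\varphi(z)\,dz.\]
Shrink the inner ball to radius $\min(D(y),\rho_{M/m}(y))$. For large $m$, the smaller ball lies in $Y$. Its volume is $(1+o(1))\min(T(y),M)/(mp(y))$, and $\varphi\ge(1-o(1))p(y)^{1-a}$ on it. Letting $m\to\infty$ and then letting $\varphi$ decrease, we obtain
\[\limsup_m\int_G\E[\min(T(y),M)]\,Q(dy)\le Q(G).\]
Since $t^a\le1-a+at$, it follows that $\limsup_mI_m(G,M)\le Q(G)$.

\paragraph{Proof of upper bound for $a>1$.} We may assume that $J<\infty$. By Lemma \ref{lem:basic}(iv), $T(y)$ is stochastically dominated by $m\,P(B(y,4\rho_{S/m}(y)))$. For $y\in G$, this tends to $4^dS$. By bounded convergence, $\limsup_mI_m(G,M)\le4^r\,\E[S^a]\,Q(G)$.
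\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:finite}]
For part 1, $P$ is uniform, so \eqref{eq:cone} gives $\rho_v\le\Delta v^{1/d}$. Lemma \ref{lem:basic}(iv) then gives $\SL\le(4\Delta)^r\,\E[S^a]\,m^{-a}$. Conversely, $\Prob[D(y)\le R]\le m\omega R^d/|Y|$ for every $R$, which implies that $\SL\ge(|Y|/(\omega m))^a/(1+a)$.

Part 2 follows from Lemma \ref{lem:basic}(ii), by Jensen's inequality if $a\le1$ and by $D\le\Delta$ if $a>1$.

For part 3, let $\varepsilon=1/(8m)$ and $\delta=\Delta\min(1/32,m^{-1/r})$. Partition $Y$, up to a null set, into finitely many cells of positive volume and diameter at most $\delta$. With probability $1-\varepsilon$, let $x$ be the cell containing $y$. Otherwise, let $x$ be the cell containing an independent uniform point. Given that $x$ is the cell $A$, the output has distribution
\[P=(1-\varepsilon)\,\mathrm{Unif}(A)+\varepsilon\,\mathrm{Unif}(Y).\]
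The Bayes risk is at most $\delta^r+\varepsilon\Delta^r\le2\Delta^r/m$.

Fix an equilibrium for $P$ and a point $y_0\in A$. By \eqref{eq:tail}, $\Prob[D(y_0)>4\delta]\le e^{(9/8-m)/2}$, which is at most $\varepsilon$ for $m\ge10$. When $D(y_0)\le4\delta$, all users in $A$ select predictions in $B(y_0,6\delta)$. Hence $\Prob[Z^*\notin B(y_0,6\delta)]\le2\varepsilon$, and Lemma \ref{lem:basic}(iii) gives
\[N(Y\setminus B(y_0,6\delta))\le4m\varepsilon=1/2.\]
So with probability at least $1/2$, every prediction lies within $6\delta\le3\Delta/16$ of $y_0$.

Choose $y_1\in Y$ with $\|y_1-y_0\|\ge\Delta/2$. On the event just described, the users in $B(y_1,\Delta/16)$ are at distance at least $\Delta/4$ from every prediction. By \eqref{eq:cone}, they have mass at least $16^{-d}\varepsilon$. Therefore $\SL\ge(\Delta/4)^r/(16^{d+1}m)$.
\end{proof}

\subsection{Proofs for Section \ref{subsec:classification}}\label{app:class}

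The idea is to show that the social loss at a single representation is a strictly convex function of the label probabilities, throughout the regions named in Proposition \ref{prop:class}.

\begin{proof}[Proof of Proposition \ref{prop:class}]
Consider one representation with label probabilities $p_1,\dots,p_K$. Let $n=m-1\ge2$ and $h(s)=1+s+\dots+s^{n-1}$.

\paragraph{Equilibrium structure.} Suppose that each of $n$ opponents offers label $i$ with probability $q_i$, and write $s_i=1-q_i$. A model-provider offering $i$ wins a user with label $i$ with probability $(h(s_i)+s_i^n)/m$. It wins a user with label $k\ne i$ with probability $s_k^n/m$. Its utility is thus $(p_ih(s_i)+\sum_kp_ks_k^n)/m$. Hence $q$ is a symmetric equilibrium if and only if, for some $\lambda$,
\[p_ih(s_i)\le\lambda\ \text{ for all }i,\qquad\text{with equality when }q_i>0.\]
Averaging with weights $q_i$ gives $\lambda=\sum_ip_i(1-s_i^n)\le1$, and clearly $\lambda>0$.

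A solution exists by \cite{Na}, and it is unique. Indeed, if $(\tilde q,\tilde\lambda)$ were another, then a label with $q_i>\tilde q_i$ would give $\lambda<\tilde\lambda$, and a label with $q_i<\tilde q_i$ would give the opposite. Since the conditions are closed, the social loss $L(p)=\sum_ip_is_i^m$ is continuous in $p$.

If $q_i=0$, then $np_i\le\lambda\le1$. When $K=2$, we have $q_i=0$ exactly when $p_i\le1/m$. So $q$ has full support in case 2, and in the interior of the region in case 1. There, $p_i=\lambda g(q_i)$ with $g(q):=1/h(1-q)$. Since $g'>0$, the implicit function theorem shows that $q$ and $\lambda$ are smooth in $p$.

\paragraph{Second derivative of the social loss.} With $s=1-q$, define
\[\kappa:=\frac{g'(q)}{g(q)}=\frac{h'(s)}{h(s)},\qquad\gamma:=\frac{g''(q)}{g'(q)}=\frac{2h'^2-hh''}{hh'},\qquad\psi:=g\,s^n=g-q=\frac1{s^{-1}+\dots+s^{-n}}.\]
Note that $\psi$ is increasing in $s$ and is at most $1/n$. Comparing coefficients shows that
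\[(n-1)h-2sh'=qW,\qquad\text{where }W(s):=\sum_{k=0}^{n-2}(k+1)(n-1-k)s^k.\]
Differentiating $(1-s)h=1-s^n$ gives $qh'=h-ns^{n-1}$ and $qh''=2h'-n(n-1)s^{n-2}$. Substituting these,
\begin{equation}\label{eq:gamma}
\gamma=\frac{ns^{n-2}W}{hh'},\qquad g\,s^{n-1}(n-1-2s\kappa)=\frac{s^{n-1}qW}{h^2}=\gamma\Big(\frac sn-\psi\Big)\ge0.
\end{equation}

Now move $p$ along a line in the simplex. We use dots for derivatives along the line and the subscript $i$ for values at $q_i$. Since $p$ is a smooth function of $q$, we have $\dot q\ne0$. Let $\ell=\dot\lambda/\lambda$. Differentiating $p_i=\lambda g(q_i)$ twice gives
\[\dot p_i=p_i(\ell+\kappa_i\dot q_i),\qquad\ddot q_i+2\ell\dot q_i=-\frac{\ddot\lambda}{\lambda\kappa_i}-\gamma_i\dot q_i^2.\]
Summing the second identity over $i$ gives $(\ddot\lambda/\lambda)\sum_i1/\kappa_i=-\sum_i\gamma_i\dot q_i^2$. Let $\bar\psi$ be the average of the $\psi_i$ with weights proportional to $1/\kappa_i$. Then
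\[\ddot L=m\sum_ip_is_i^{n-1}\Big[(n-2s_i\kappa_i)\dot q_i^2-s_i(\ddot q_i+2\ell\dot q_i)\Big]=m\lambda\sum_ic_i\dot q_i^2,\]
where, using \eqref{eq:gamma} for the second form,
\begin{equation}\label{eq:c}
c_i=g_is_i^{n-1}(n-2s_i\kappa_i)+\gamma_i(\psi_i-\bar\psi)=g_is_i^{n-1}+\frac{\gamma_i}n\,(s_i-n\bar\psi).
\end{equation}

\paragraph{Case 1: two classes.} If $n=2$, then $q_1=3p_1-1$ and $L=(1-2q_1+4q_1^3-2q_1^4)/3$. The second derivative in $p_1$ is $72q_1(1-q_1)>0$.

Let $n\ge3$, and order the labels so that $s_1\ge s_2=1-s_1$. Since $\dot q_1=-\dot q_2$, we need $c_1+c_2>0$. In the first form of \eqref{eq:c}, the first terms are positive by \eqref{eq:gamma}. The second terms sum to
\[\frac{(\psi_1-\psi_2)(\kappa_1\gamma_1-\kappa_2\gamma_2)}{\kappa_1+\kappa_2}.\]
As $\psi_1\ge\psi_2$, it suffices to show that $\kappa\gamma=ns^{n-2}W/h^2$ is at least as large at $s_1$ as at $s_2$. For $n\ge4$, this holds because $W$ is increasing and
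\[\frac{h(s_1)}{h(s_2)}=\frac{s_1(1-s_1^n)}{s_2(1-s_2^n)}\le\frac{s_1}{s_2}.\]
For $n=3$, we have $\kappa\gamma=6w/(1+w)^2$ with $w=s+s^2$. The difference of the two values has the sign of $(w_1-w_2)(1-w_1w_2)$. This is nonnegative, because $w_1w_2=s_1s_2(2+s_1s_2)\le9/16$.

\paragraph{Case 2: any number of classes.} Here $K\le n/4$ and $ng_i\ge np_i\ge4$. Since $q_i=g_i-\psi_i\ge g_i-1/n$,
\[n\psi_i=ng_is_i^n\le ng_i\,e^{1-ng_i}\le4e^{-3}<1/5.\]
Hence $n\bar\psi<1/5$. If all $s_i\ge1/5$, then every $c_i$ is positive by the second form of \eqref{eq:c}.

Otherwise, say $s_1<1/5$. For $i\ge2$ we then have $s_i>4/5$, so $c_i\ge(4/n)(4/5)^{n-1}$. Since $W\le(n-1)h'$ and $h\ge1$, we have $\gamma_1\le n^25^{-(n-2)}$, and so $c_1\ge-n5^{-(n-1)}$. By Cauchy--Schwarz, $\dot q_1^2\le(n/4)\sum_{i\ge2}\dot q_i^2$. Therefore
\[\sum_ic_i\dot q_i^2\ge5^{-(n-1)}\Big(\frac{4^n}n-\frac{n^2}4\Big)\sum_{i\ge2}\dot q_i^2>0.\]

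\paragraph{Conclusion.} In both cases, $L$ is strictly convex on the stated region, including its endpoints in case 1 by continuity. The region is convex, so by \eqref{eq:martingale} it also contains the label distributions for $X$. Jensen's inequality shows that the social loss is strictly larger for $X'$.

It remains to show that $1/m$ is sharp when $K=2$. For $p_1\le1/m$, we have $L=p_1$. To the right of $1/m$, we have $p_1=g(q_1)/(g(q_1)+g(1-q_1))$, so $dq_1/dp_1$ is positive and finite at $q_1=0$. The right derivative of $L=p_1(1-q_1)^m+(1-p_1)q_1^m$ at $p_1=1/m$ is therefore $1-dq_1/dp_1<1$. Consequently, for all small $\eta>0$, splitting $p_1=1/m$ into the equally likely values $1/m\pm\eta$ is a strict improvement that lowers the social loss.
\end{proof}

\end{document}
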